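# Absolute Value Equations with an Unknown Linear or Polynomial-Norm Multiplier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mangasarian and Meyer proved that $Ax-|x|=b$ is uniquely solvable when the singular values of $A$ exceed 1. They also showed that feasibility implies solvability when the singular values are at least 1 and 1 is not an eigenvalue. We replace these hypotheses by the strict and weak forms of the inequality $\Phi(x)'Ax\ge|\Phi(x)|'|x|$, with a positive left side for $x\neq0$. Here $\Phi$ is any linear map, or $\Phi(x)=\nabla W(Ax)$ for a positive definite convex form $W$ of fixed degree. For rational data we find an exact solution, whenever one exists, in time polynomial in the length of $(A,b)$ alone. The multiplier $\Phi$ is not given to the algorithm, and no bound on its size or on the slack in the inequality is assumed. Already for linear $\Phi$, the class contains matrices whose complementarity problems have exponentially large handicap under every diagonal scaling.

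**Key words.** absolute value equations, linear complementarity problems, polynomial norms, ellipsoid method

**AMS Classifications.** 90C33, 90C60, 15A39, 15A60

## 1. Introduction

This paper concerns the absolute value equation (AVE)

$$Ax-|x|=b, \tag{1}$$

with $A\in R^{n\times n}$ and $b\in R^n$. Mangasarian and Meyer [11, Proposition 3] showed that (1) has exactly one solution if every singular value of $A$ exceeds 1. If the singular values are at least 1 and 1 is not an eigenvalue, they showed that (1) is solvable as soon as it is *feasible*, that is,

$$\{x \mid Ax-b\ge|x|\}\neq\emptyset. \tag{2}$$

They reduce (1) to a linear complementarity problem (LCP) with the positive semidefinite matrix $M=(A+I)(A-I)^{-1}$, so these equations can also be solved in polynomial time. We shall obtain all three conclusions for every matrix with a *multiplier* of fixed level (Definition 1 and Proposition 3). The singular value conditions are covered by the single multiplier $\Phi(x)=Ax$.

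Existence by itself is now well understood. Equation (1) is uniquely solvable for every $b$ if and only if $A$ is *regular*, meaning that $A-D$ is nonsingular for every diagonal $D$ with entries in $[-1,1]$; see [14,16] and [7, Theorem 3]. Feasibility implies solvability for row sufficient matrices [3]. Whether all regular AVEs can be solved in polynomial time is open.

Polynomial time is known when the spectral radius of $|A^{-1}|$ is below 1 [7]. Interior point methods are polynomial in the input length and the *handicap* of $M$ [9], and their dependence on the handicap was recently reduced to a square root [10]. The closest result to ours is that of E.-Nagy and Végh [5]. Their running time is polynomial in the input length and linear in the *optimized handicap*, the infimum of the handicap over diagonal scalings. This covers every $A$ that meets the singular value condition after an unknown diagonal similarity.

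We allow an unknown full matrix, or an unknown polynomial norm, in place of the unknown diagonal scaling. Section 4 shows that the optimized handicap can then be exponential in the input length, so the bounds of [5,9,10] do not give our result. We do not claim that our class contains all matrices of small handicap.

The algorithm runs the ellipsoid method on a space of candidate multipliers and refutes each candidate at one of its own zeros or minimizers. This device comes from the computation of correlated equilibria [12,4] and expected variational inequalities [17]. The ellipsoid method is applied to contractions in a given Euclidean norm in [8], and to the search for a scaling in [5]. We make no priority claim for the black-box form of the search, Lemma 3. Its running time depends on the conditioning of the multiplier, and Lemma 2 removes this dependence for AVEs.

Our notation follows [11]. A prime denotes transposition, $A_i$ is the $i$-th row of $A$, $e_i$ is the $i$-th unit vector, and $\|\cdot\|$ is the Euclidean or spectral norm. Absolute values and inequalities apply componentwise. The set of diagonal matrices with entries in $[-1,1]$ is $\mathcal D$, and its vertices $diag(\pm1)$ are *signatures*. For any $x$ and $y$,

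$$|x|-|y|=D(x-y)\quad\text{for some } D\in\mathcal D. \tag{3}$$

A *form* is a homogeneous polynomial. A norm $\nu$ is a *polynomial norm of degree $2k$* if $\nu^{2k}$ is a form [1]. These forms are exactly the positive definite convex forms of degree $2k$. For rational data, $L$ is the binary length of $(A,b)$. Throughout, $k$ is fixed, and "computable" means rational and computable in polynomial time.

## 2. Absolute Value Equations and Multipliers

We first define the class and relate it to known conditions.

**Definition 1.** Consider a map $\Phi:R^n\to R^n$ of one of the following kinds.

- *Level 1:* $\Phi(x)=Qx$ for some $Q\in R^{n\times n}$.
- *Level $k\ge2$:* $\Phi(x)=\nabla W(Ax)$, where $W^{1/2k}$ is a polynomial norm of degree $2k$.

It is a *multiplier* for $A$ if

$$\Phi(x)'Ax\ge|\Phi(x)|'|x|\quad\text{and}\quad\Phi(x)'Ax>0\qquad\text{for all } x\ne0. \tag{4}$$

It is a *strict multiplier* if the first inequality is also strict.

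The first inequality in (4) says that

$$\Phi(x)'(A-D)x\ge0\qquad\text{for all } x\in R^n,\ D\in\mathcal D. \tag{5}$$

The second makes $A$ nonsingular, and at level 1 it also makes $Q$ nonsingular.

**Proposition 1. Sources of Multipliers**

*(i) If the singular values of $\Delta A\Delta^{-1}$ are at least 1 for some positive diagonal $\Delta$, then $A$ has a multiplier of level 1. It is strict if they exceed 1.*

*(ii) If $\nu(Dx)\le\nu(Ax)$ for all $x$ and all signatures $D$, where $\nu$ is a polynomial norm of degree $2k$, then $A$ has a multiplier of level $k$. It is strict if these inequalities are strict for $x\ne0$.*

*(iii) If $A^{-1}$ has norm less than 1 with respect to some absolute vector norm, then $A$ has a strict multiplier of some level.*

*Proof.* (i) Take $Q=\Delta^2A$. Then

$$|Qx|'|x|\le\|\Delta Ax\|\,\|\Delta x\|\le\|\Delta Ax\|^2=(Qx)'Ax .$$

The second inequality is strict for $x\neq0$ if the singular values exceed 1.

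(ii) Put $W=\nu^{2k}$. Convexity gives $\nabla W(Ax)'(Ax-Dx)\ge W(Ax)-W(Dx)$. Moreover, $\nabla W(Ax)'Ax=2kW(Ax)\ge2kW(x)>0$ for $x\neq0$. For $k=1$ the map $\nabla W(Ax)$ is linear.

(iii) If $N$ is the absolute norm, then $N(Dx)=N(x)\le\theta N(Ax)$ for all signatures $D$ and some $\theta<1$. Any norm can be approximated within a factor arbitrarily close to 1 by a norm $\max_j|a_j'x|$ with finitely many $a_j$. It can therefore be so approximated by $(\sum_j(a_j'x)^{2k})^{1/2k}$ with $k$ large. Now apply (ii). $\diamondsuit$

**Remark 1.** Part (i) includes the condition that $|A^{-1}|$ has spectral radius below 1. To see this, choose a positive matrix $E\ge|A^{-1}|$ of spectral radius $\rho<1$, with right and left Perron vectors $p$ and $q$. Then $\Delta=diag(\sqrt{q_i/p_i})$ gives $\|\Delta A^{-1}\Delta^{-1}\|\le\|\Delta E\Delta^{-1}\|=\rho$. The monotone AVEs of [15] are the case $Q=I$.

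The next result places the class within the existence theory quoted in Section 1.

**Proposition 2. Regularity and Row Sufficiency** *Let $A$ have a multiplier $\Phi$.*

*(i) The matrix $(1+\varepsilon)A$ is regular for every $\varepsilon>0$. If $\Phi$ is strict, then $A$ is regular.*

*(ii) If $|A'y|\le|y|$, then $|A'y|=|y|$.*

*Proof.* (i) For $x\ne0$ and $D\in\mathcal D$, (4) and (5) give $\Phi(x)'((1+\varepsilon)A-D)x>0$. For a strict multiplier this also holds with $\varepsilon=0$.

(ii) The map $\Phi$ is onto. At level 1 this holds because $Q$ is nonsingular. At higher levels it holds because $A$ is nonsingular and $W(s)-y's$ attains its minimum over $s$ for each $y$.

Choose $x$ with $\Phi(x)=y$ and $D\in\mathcal D$ with $A'y=Dy$. Suppose $|(A'y)_i|<|y_i|$ for some $i$. Then $y_i\ne0$ and $|D_{ii}|<1$. By (5), the polynomial

$$g_t(\xi)=\Phi(\xi)'(A-D)\xi-t\,\Phi_i(\xi)\xi_i$$

is nonnegative on $R^n$ for all small $|t|$. Since $g_0(x)=0$, this forces $y_ix_i=0$, and so $x_i=0$. Hence $x$ minimizes $g_t$, and $\nabla g_t(x)=0$, for all small $|t|$. The gradient of $\Phi_i(\xi)\xi_i$ must therefore vanish at $x$. But that gradient is $y_ie_i\neq0$. $\diamondsuit$

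## 3. Existence and Computation of Solutions for AVEs

We need three lemmas. The first is the central-cut ellipsoid method [6, Theorem 3.2.1], with centers outside the initial ball cut off without a query.

**Lemma 1.** *Given $N$ and rationals $0<r<R_0$, there is a procedure that queries rational points $c\in R^N$ with $\|c\|\le R_0$, starting with $c=0$, and receives a nonzero rational linear functional $\ell_c$ for each. When it stops, the set*

$$\{w\mid\ \|w\|\le R_0,\ \ell_c(w)\ge\ell_c(c)\text{ for all queries } c\}$$

*contains no ball of radius $r$. The number and lengths of the queries are polynomial in $N$ and the lengths of $r$ and $R_0$. The running time is polynomial in these quantities and the lengths of the answers.*

Definition 1 places no bound on the conditioning of $\Phi$. The second lemma shows that an exponentially small enlargement of $A$ always has a multiplier whose condition number has polynomially many bits.

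**Lemma 2.** *Let $A$ be rational with a multiplier of level $k$, let $B=A^{-1}$, and let $\varepsilon\in(0,1]$ be rational. There are a number $\gamma\in(0,1]$, computable from $A$ and $\varepsilon$, and a map $\Psi$ such that, for all $x\in R^n$ and $D\in\mathcal D$,*

$$\|\Psi(x)\|\le\|x\|^{2k-1},\qquad\Psi(x)'x\ge\gamma\|x\|^{2k}, \tag{6}$$

$$\Psi(x)'\big((1+\varepsilon)x-BDx\big)\ge\gamma\|x\|^{2k}. \tag{7}$$

*The map $\Psi$ is linear if $k=1$, and is the gradient of a convex form of degree $2k$ if $k\ge2$.*

*Proof.* We show that any bad conditioning of $\Phi$ is due to a diagonal scaling, and then compress that scaling.

At every level, $\nu(x)=(\Phi(x)'Ax)^{1/2k}$ is a norm. Put $s_i=\max\{x_i\mid\nu(x)\le1\}>0$. We claim that, for a constant $c\ge1$ depending only on $k$,

$$|\Phi_i(x)|\le c\,\nu(x)^{2k-1}/s_i. \tag{8}$$

By homogeneity we may assume $\nu(x)=1$. Choose $z$ with $\nu(z)=1$ and $z_i=s_i$. For $t=2,\dots,2k+1$ we have $|x_i+tz_i|\ge s_i$ and $\nu(x+tz)\le2k+2$. Hence (4) gives $|\Phi_i(x+tz)|\le(2k+2)^{2k}/s_i$ at these $2k$ values of $t$. Since $\Phi_i(x+tz)$ has degree at most $2k-1$ in $t$, Lagrange interpolation at $t=0$ proves (8).

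Inserting (8) into $\nu(x)^{2k}=\Phi(x)'Ax$, and using the definition of $s_i$, we obtain

$$\max_i|x_i|/s_i\ \le\ \nu(x)\ \le\ c\sum_i|A_ix|/s_i. \tag{9}$$

Let $S=diag(s)$, $\hat A=S^{-1}AS$ and $\hat B=S^{-1}BS$. Taking $x=Be_j$ in (9) gives

$$|\hat B_{ij}|=|B_{ij}|\,s_j/s_i\le c. \tag{10}$$

By Cramer's rule, the entries of $\hat A$ are then at most $(n-1)!\,c^{n-1}|\det A|$ in absolute value.

Define $\hat\Psi(x)=SA'\Phi(Sx)=\hat A'S\Phi(Sx)$. This map is linear for $k=1$, and is the gradient of $W(ASx)$ for $k\ge2$. It satisfies $\hat\Psi(x)'x=\nu(Sx)^{2k}$, and (9) gives $\|x\|_\infty\le\nu(Sx)\le c\|\hat Ax\|_1$. Together with (5) and (8), these facts yield a number $\Lambda\ge1$, computable from $A$, such that

$$\|\hat\Psi(x)\|\le\Lambda\|x\|^{2k-1},\qquad\hat\Psi(x)'x\ge\|x\|^{2k}/\Lambda,\qquad\hat\Psi(x)'(x-\hat BDx)\ge0. \tag{11}$$

Now choose a computable $G\ge1$ such that every nonzero $|B_{ij}|$ exceeds $c/G$, and

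$$n\max_{i,j}|B_{ij}|/G\le\varepsilon/(2\Lambda^2).$$

Number the coordinates so that $s_1\le\dots\le s_n$, and put

$$t_1=1,\qquad t_{i+1}=t_i\min\{s_{i+1}/s_i,\ G\},\qquad T=diag(t),\qquad\tilde B=T^{-1}BT.$$

If no consecutive ratio between positions $i$ and $j$ exceeds $G$, then $\tilde B_{ij}=\hat B_{ij}$. Suppose that one does. If $j>i$, then (10) forces $B_{ij}=0$, so both entries vanish. If $j<i$, then $t_j/t_i$ and $s_j/s_i$ both lie in $(0,1/G]$, so the entries differ by at most $|B_{ij}|/G$. Thus $\|\tilde B-\hat B\|\le\varepsilon/(2\Lambda^2)$, and (11) gives

$$\hat\Psi(x)'\big((1+\varepsilon)x-\tilde BDx\big)\ge\frac{\varepsilon}{2\Lambda}\|x\|^{2k}.$$

Finally, let $\Psi(x)=\Lambda^{-1}T^{-1}\hat\Psi(T^{-1}x)$. This map is of the required kind. Since $1\le t_i\le G^n$, it satisfies (6) and (7) with $\gamma=\varepsilon G^{-2kn}/(2\Lambda^2)$. $\diamondsuit$

The third lemma uses such a map without knowing it.

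**Lemma 3.** *Let $F:R^n\to R^n$ be computable at rational points, and let rationals $R\ge1$ and $\gamma,\eta\in(0,1]$ be given. Suppose there are a point $z$ with $\|z\|\le R$ and a map $\Psi$, of the kind described in Lemma 2 and satisfying (6), such that*

$$\|F(x)\|\le R\|x-z\|,\qquad\Psi(x-z)'F(x)\ge\gamma\|x-z\|^{2k}\qquad\text{for all } x. \tag{12}$$

*Then a rational $x$ with $\|F(x)\|\le\eta$ can be found in polynomial time, without knowledge of $z$ or $\Psi$.*

*Proof.* In both cases below we apply Lemma 1. Each query either produces the required $x$ or receives an answer that retains one fixed ball of radius $r$. By Lemma 1, the first outcome must occur before the procedure stops. Note that $\|F(x)\|>\eta$ implies $\|x-z\|>\eta/R$.

*Case $k=1$.* Write $\Psi(d)=P^*d$. We search the space of pairs $(P,p)\in R^{n\times n}\times R^n$, with the Euclidean norm on their entries. Put

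$$w^*=(P^*,P^*z),\qquad R_0=n+R+1,\qquad r=\gamma\eta/(6R^3).$$

By (6), the ball of radius $r$ about $w^*$ lies in the initial ball.

Given a query $(P,p)$, choose $t\in\{0,r/n,\dots,r\}$ with $P+tI$ nonsingular, and compute $x=(P+tI)^{-1}p$. If $\|F(x)\|\le\eta$, stop. Otherwise answer with the functional

$$\ell(Y,y)=(Yx-y)'F(x).$$

Writing $d=x-z$, we have

$$0<\|\ell\|=\|F(x)\|\sqrt{1+\|x\|^2}\le R\|d\|\,(2R+\|d\|)\le3R^3\|d\|^2/\eta.$$

By (12), $\ell(w^*)\ge\gamma\|d\|^2\ge2r\|\ell\|$. On the other hand, $\ell(P,p)=-t\,x'F(x)\le r\|\ell\|$. The ball about $w^*$ is therefore retained.

*Case $k\ge2$.* Write $\Psi=\nabla V$. We search the space of polynomials of degree at most $2k$, with the Euclidean norm on their coefficients. Its dimension is $\binom{n+2k}{2k}$. The center of the retained ball is the convex polynomial $U^*(x)=V(x-z)$.

By (6) and Euler's identity, $\gamma\|d\|^{2k}/(2k)\le V(d)\le\|d\|^{2k}$. Hence, with $R_1=R+4kR/\gamma$,

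$$U^*(x)\ge U^*(0)+1\qquad\text{if }\|x\|\ge R_1. \tag{13}$$

Also $|U^*|\le(R+1)^{2k}$ on the unit ball. Each monomial involves at most $2k$ variables, so each coefficient of $U^*$ is bounded by a constant times $(R+1)^{2k}$. We can thus compute $R_0\ge\|U^*\|+1$.

Compute $H\ge1$ such that $|U(x)|$, $\|\nabla U(x)\|$ and $\|\nabla^2U(x)\|$ are at most $H\|U\|$ for every $U$ in the space and every $\|x\|\le R_1+2$. Put

$$K=HR_0,\qquad m=2RR_1,\qquad g=\gamma(\eta/R)^{2k},\qquad h=\frac g{Km^2},\qquad\beta=\frac{hg}8.$$

Suppose $\|x\|\le R_1$ and $\|F(x)\|>\eta$, and let $y=x-hF(x)$. Then $\|F(x)\|\le m$, $\|y\|\le R_1+1$ and $\nabla U^*(x)'F(x)\ge g$. Taylor's formula gives

$$U^*(x)-U^*(y)\ge hg-\tfrac12Kh^2m^2=4\beta. \tag{14}$$

Now let $U$ be a query. It need not be convex. Run a second instance of Lemma 1 in $R^n$, with outer radius $R_1+2$ and inner radius $\beta/K$. Answer each of its queries $x^j$ with $-\nabla U(x^j)$, stopping early if this gradient vanishes. Afterwards,

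$$\text{every } y \text{ with }\|y\|\le R_1+1\text{ has an index } j\text{ with }\ \nabla U(x^j)'(y-x^j)\ge-\beta. \tag{15}$$

This is trivial if a gradient vanished. Otherwise some point within distance $\beta/K$ of $y$ violates a cut, and (15) follows from $\|\nabla U(x^j)\|\le K$.

Let $x$ be the point $x^j$ at which $U$ is least. If $\|F(x)\|\le\eta$, stop. Otherwise put $y=x-hF(x)$ and answer with the first of the following functionals that applies.

- If $\|x\|>R_1$, take $\ell(Z)=Z(x)-Z(0)$. The origin was queried, so $\ell(U)\le0$. By (13), $\ell(U^*)\ge1$.
- If $U(x)-U(y)\le2\beta$, take $\ell(Z)=Z(x)-Z(y)$. By (14), $\ell(U^*)\ge4\beta$.
- Otherwise find $j$ as in (15) and take $\ell(Z)=Z(y)-Z(x^j)-\nabla Z(x^j)'(y-x^j)$. Since $U(y)<U(x^j)-2\beta$, we have $\ell(U)<-\beta$. By convexity, $\ell(U^*)\ge0$.

In each case $\ell(U^*)-\ell(U)\ge\beta$ and $\|\ell\|\le H(2R_1+5)$. So the ball of radius $r=\beta/(H(2R_1+5))$ about $U^*$ is retained. All parameters, queries and answers have polynomial length. $\diamondsuit$

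We can now prove the main result.

**Proposition 3. Existence and Polynomial-Time Computation of AVE Solution** *Fix $k\ge1$.*

*(i) If $A$ has a strict multiplier of level $k$, then the AVE (1) has exactly one solution for every $b\in R^n$.*

*(ii) If $A$ has a multiplier of level $k$, then (1) is solvable if and only if (2) holds.*

*(iii) There is a deterministic algorithm that, given rational $A$ and $b$ such that $A$ has a multiplier of level $k$, returns an exact solution of (1) or correctly reports that none exists. Its running time is polynomial in $L$. The multiplier is not part of the input.*

*Proof.* (i) By Proposition 2(i), $A$ is regular, and the characterization quoted in Section 1 applies.

(ii) Necessity is clear. For sufficiency we use the argument of [3]. Put $u=(A+I)x-b$ and $v=(A-I)x-b$. Then $Ax-b\ge|x|$ means $u,v\ge0$, and (1) means in addition that $u'v=0$.

By the Frank–Wolfe theorem, $u'v$ attains its minimum on the nonempty polyhedron $u,v\ge0$. At a minimizer there are $\lambda,\mu\ge0$ with $\lambda'u=\mu'v=0$ and

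$$(A+I)'(v-\lambda)+(A-I)'(u-\mu)=0.$$

For $y=(v-\lambda)+(u-\mu)$ this reads $A'y=(u-\mu)-(v-\lambda)$. Therefore

$$y_i^2-(A'y)_i^2=4(v_i-\lambda_i)(u_i-\mu_i)=4(u_iv_i+\lambda_i\mu_i)\ge0.$$

By Proposition 2(ii) all these numbers vanish, so $u'v=0$.

(iii) For $\varepsilon>0$, let $x(\varepsilon)$ be the unique solution of $(1+\varepsilon)Ax-|x|=b$. It exists by Proposition 2(i).

We first show that $x(\varepsilon)$ is bounded if (1) has a solution $\bar x$. Put $d=x(\varepsilon)-\bar x$. By (3), $(A-D)d=-\varepsilon Ax(\varepsilon)$ for some $D\in\mathcal D$. Then (5) gives

$$\Phi(d)'Ad\le-\Phi(d)'A\bar x.$$

The left side is a positive definite form of degree $2k$ in $d$, and the right side has degree $2k-1$. Hence $d$ is bounded independently of $\varepsilon$.

Next we fix one value of $\varepsilon$. For each signature $D$, Cramer's rule writes the components of $((1+\varepsilon)A-D)^{-1}b$ as quotients of polynomials in $\varepsilon$, with integer coefficients of length polynomial in $L$. By Cauchy's root bound there is a computable $\varepsilon_0\in(0,1]$, independent of $D$, such that each of these polynomials is identically zero or has no root in $(0,\varepsilon_0]$.

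Consequently, a signature with $Dx(\varepsilon_0)\ge0$ satisfies $Dx(\varepsilon)\ge0$ for all $\varepsilon\in(0,\varepsilon_0]$. If (1) is solvable, a limit point of $x(\varepsilon)$ as $\varepsilon\to0$ then satisfies

$$(A-D)x=b,\qquad Dx\ge0. \tag{16}$$

Conversely, every solution of (16) solves (1). Once $D$ is known, one linear program finishes the task.

It remains to find $D$. Put $z=x(\varepsilon_0)$, $B=A^{-1}$ and

$$F(x)=(1+\varepsilon_0)x-B(|x|+b).$$

By (3), $F(x)=((1+\varepsilon_0)I-BE)(x-z)$ for some $E\in\mathcal D$ depending on $x$. The determinant of this matrix is affine in each diagonal entry of $E$ and has no zero on $\mathcal D$. Its absolute value is therefore least at a signature, where it is a nonzero rational of polynomial length. By Cramer's rule we can compute $R\ge1$ such that

$$\|z\|\le R,\qquad\|x-z\|/R\le\|F(x)\|\le R\|x-z\|,\qquad|z_i|\ge1/R\ \text{ whenever } z_i\ne0.$$

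Lemma 2 with $\varepsilon=\varepsilon_0$ supplies the remaining hypotheses of Lemma 3. Taking $\eta=1/(2R^2)$, we obtain in polynomial time a point $x$ with $\|x-z\|\le1/(2R)$. Any signature with $Dx\ge0$ then satisfies $Dz\ge0$. $\diamondsuit$

**Corollary 1. Unknown Polynomial Norm** *Fix $k$. Suppose some polynomial norm $\nu$ of degree $2k$ satisfies $\nu(Dx)\le\nu(Ax)$ for all $x$ and all signatures $D$. Then every feasible AVE (1) is solvable, and for rational data a solution can be found in time polynomial in $L$ without knowledge of $\nu$. If the inequalities are strict for $x\neq0$, there is exactly one solution for every $b$.*

*Proof.* Combine Propositions 1(ii) and 3. $\diamondsuit$

The Euclidean norm in Corollary 1 gives both parts of [11, Proposition 3], without the restriction on the eigenvalue 1.

**Remark 2.** By Proposition 1(iii), the levels together contain every $A$ whose inverse is a contraction in an absolute norm. The exponent of our running time grows with the level, and removing this dependence would solve discounted stochastic games in polynomial time.

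Indeed, consider equations $v_i=\max\{p_i'v+r_i,\ q_i'v+s_i\}$, some with $\min$ in place of $\max$, where $\|p_i\|_1,\|q_i\|_1<1$. Let $\beta_i$ be half the difference of the two arguments. Let $\alpha_i$ be half their sum plus a constant $K$, large enough that $\alpha\ge0$ at the solution. Then $v_i=|\alpha_i|-K\pm|\beta_i|$, so $x=(\alpha,\beta)$ satisfies an equation $x=B|x|+f$. Here $B$ is a contraction in the absolute norm $\max_i(|\alpha_i|+|\beta_i|)$. An exponentially small perturbation makes $B$ nonsingular and still allows $v$ to be recovered by rounding.

## 4. Nonexistence of Good Diagonal Scalings

We now show that Proposition 3 reaches matrices that diagonal scaling does not.

Let $M=(A+I)(A-I)^{-1}$ and $z=(A-I)x$. Then $z_i(Mz)_i=q_i(x)$, where $q_i(x)=(A_ix)^2-x_i^2$. The optimized handicap $\kappa^*$ of [5] is thus the infimum of the $\kappa\ge0$ for which some $w>0$ satisfies

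$$\sum_{q_i(x)<0}w_i|q_i(x)|\le(1+4\kappa)\sum_{q_i(x)>0}w_iq_i(x)\qquad\text{for all } x. \tag{17}$$

The conditions of Proposition 1(i) give $\kappa^*=0$.

**Proposition 4. Unbounded Optimized Handicap at Level 1** *For $0<\eta\le1/2$, let $c=1+\eta^4$ and $\zeta=\eta^4/10$, and define*

$$B_0=\frac1c\begin{bmatrix}0&1&\eta\\1&0&-\eta\\\eta&\eta&0\end{bmatrix},\qquad B=B_0+\zeta e_3e_3',\qquad A=B^{-1}.$$

*Then $A$ has a strict multiplier of level 1, and $1+4\kappa^*\ge1/(c\eta^2)$.*

*Proof.* The inverse exists because $\det B=-\zeta/c^2$. Put

$$r=\sqrt{x_1^2+x_2^2},\qquad\tau=x_3-\eta(x_1+x_2),\qquad C=2/\eta^2.$$

Define $Px=(x_1,x_2,0)'+C\tau(-\eta,-\eta,1)'$ and $Q=B'P$. Then

$$(Qx)'Ax=(Px)'x=r^2+C\tau^2,\qquad Qx=\tfrac1c\big(x_2,\ x_1,\ \eta(x_1-x_2)\big)'+\zeta C\tau e_3.$$

The identity $(2x_1x_2)^2+(x_1^2-x_2^2)^2=r^4$ and the Cauchy–Schwarz inequality give

$$2|x_1x_2|+\eta|x_1-x_2||x_3|\le\sqrt{1+\eta^4}\,r^2+\sqrt2\,\eta r|\tau|\le\big(1+\tfrac34\eta^4\big)r^2+C\tau^2.$$

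Also $C|\tau||x_3|\le C\tau^2+2\sqrt C\,|\tau|r\le2(r^2+C\tau^2)$. Hence

$$|Qx|'|x|\le\Big(1-\frac{\eta^4}{4c}+2\zeta\Big)(r^2+C\tau^2).$$

The first factor is below 1 because $c<5/4$, and the second is positive for $x\neq0$. So $Qx$ is a strict multiplier.

For the handicap, take $x=B(1,1,0)'$ and $\tilde x=B(-1,1,2\eta^3)'$. With $\theta=\eta^4(2+\eta^4)/c^2$ and $\tilde\theta=\eta^4(2+3\eta^4)/c^2>\theta$, we find

$$q(x)=\big(\theta,\ \theta,\ -4\eta^2/c^2\big)',\qquad q(\tilde x)=\big(-\tilde\theta,\ -\tilde\theta,\ 4\eta^6(1-\zeta^2)\big)'.$$

Inequality (17) for these two vectors implies

$$4\eta^2w_3/c^2\le(1+4\kappa)\,\theta(w_1+w_2),\qquad\theta(w_1+w_2)\le(1+4\kappa)\,4\eta^6w_3.$$

Multiplying them gives $(1+4\kappa)^2\ge1/(c^2\eta^4)$. $\diamondsuit$

For $\eta=2^{-j}$ the matrix has length $O(j)$, while $\kappa^*$ is at least of order $4^j$. Block diagonal copies give the same separation in arbitrarily large order. So do their sufficiently small dense perturbations, since having a strict linear multiplier is an open condition.

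Moreover, $q(x)+q(\tilde x)<0$. Hence $A-D$ is singular for some *complex* diagonal $D$ with $|D_{ii}|<1$, with null vector $x+\sqrt{-1}\,\tilde x$. A multiplier thus does not require the complex analogue of regularity.

Our last example shows that higher levels add to level 1.

**Example 1.** The real Grothendieck constant exceeds $1.6$, by a bound of Davie and Reeds; see [13]. So there are a matrix $C$ and a matrix $Z$ with unit rows such that

$$\|Cz\|_1<\|z\|_\infty\ \text{ for } z\ne0,\qquad K:=\sum_j\|C_jZ\|>1.6.$$

Delete the rows of $C$ with $C_jZ=0$, and put $\omega_j=\|C_jZ\|/K$. On doubly indexed vectors $x=(x_{ij})$ define

$$z_i=\sum_j\omega_jx_{ij},\qquad(B_0x)_{ij}=C_jz/\omega_j,\qquad N(x)=\max_i\sum_j\omega_j|x_{ij}|.$$

Then $N$ is an absolute norm, and $N(B_0x)=\|Cz\|_1<N(x)$ for $x\ne0$. Let $Y$ have $Z_i$ as its row $(i,j)$. Every row of $B_0Y$ has length $K$.

Choose a nonsingular rational $B$ so close to $B_0$ that it is still a contraction for $N$ and every row of $X=BY$ is longer than $1.6$. By Proposition 1(iii), $A=B^{-1}$ has a strict multiplier of some level. Yet $\|A_lX\|<\frac58\|X_l\|$ for every row $l$. Hence every diagonal similarity of $A$ has a singular value below $5/8$.

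Nor does $A$ have a multiplier $Qx$ of level 1. We use Gaussian averaging, as in [2]. Let $x=Xg$ with $g$ standard Gaussian. Jointly Gaussian standard variables satisfy $\mathbb E|g_1g_2|\ge2/\pi$, so (4) would give

$$\frac2\pi\sum_l\|Q_lX\|\|X_l\|\le\mathbb E\,|Qx|'|x|\le\mathbb E\,(Qx)'Ax\le\frac58\sum_l\|Q_lX\|\|X_l\|.$$

This is impossible, because $QX\ne0$, every row of $X$ is nonzero, and $5/8<2/\pi$.

## 5. Conclusion and Outlook

The singular value hypotheses of [11] can be replaced by the existence of a multiplier of fixed level. Feasible equations remain solvable, a strict multiplier gives uniqueness, and an exact solution can be computed in polynomial time from $A$ and $b$ alone.

The algorithm does not decide whether a multiplier exists, and its nested ellipsoid methods are not meant for practical use. The complexity of general regular AVEs remains open. One next step is to allow an arbitrary homogeneous polynomial map of fixed degree in (4). The existence of an efficient way to refute such a candidate, without linearity or convexity, is the main question our method leaves unanswered.

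## References

1. A. A. Ahmadi, E. de Klerk, and G. Hall. Polynomial norms. *SIAM Journal on Optimization*, 29:399–422, 2019.
2. A. Ben-Tal and A. Nemirovski. On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty. *SIAM Journal on Optimization*, 12:811–833, 2002.
3. R. W. Cottle, J.-S. Pang, and V. Venkateswaran. Sufficient matrices and the linear complementarity problem. *Linear Algebra and its Applications*, 114/115:231–249, 1989.
4. C. Daskalakis, G. Farina, M. Fishelson, C. Pipis, and J. Schneider. Efficient learning and computation of linear correlated equilibrium in general convex games. In *Proceedings of STOC*, 2025.
5. M. E.-Nagy and L. A. Végh. Handicap reduction for linear complementarity problems. arXiv:2605.10701, 2026.
6. M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, Berlin, 1988.
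7. M. Hladík, H. Moosaei, F. Hashemi, S. Ketabchi, and P. M. Pardalos. An overview of absolute value equations: from theory to solution methods and challenges. arXiv:2404.06319, 2024.
8. Z. Huang, L. Khachiyan, and K. Sikorski. Approximating fixed points of weakly contracting mappings. *Journal of Complexity*, 15:200–213, 1999.
9. M. Kojima, N. Megiddo, T. Noma, and A. Yoshise. *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*. Lecture Notes in Computer Science 538, Springer, Berlin, 1991.
10. H. Ma, L. A. Végh, and A. Vladu. Newton steps are faster for linear complementarity problems. arXiv:2611.07815, 2026.
11. O. L. Mangasarian and R. R. Meyer. Absolute value equations. *Linear Algebra and its Applications*, 419:359–367, 2006.
12. C. H. Papadimitriou and T. Roughgarden. Computing correlated equilibria in multi-player games. *Journal of the ACM*, 55(3), Article 14, 2008.
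13. G. Pisier. Grothendieck's theorem, past and present. *Bulletin of the American Mathematical Society*, 49:237–323, 2012.
14. J. Rohn. A theorem of the alternatives for the equation $Ax+B|x|=b$. *Linear and Multilinear Algebra*, 52:421–426, 2004.
15. H. Wang and Y. Xia. A line-search-free coordinate proximal predictor-corrector method for monotone absolute value equations. arXiv:2608.24346, 2026.
16. S.-L. Wu and C.-X. Li. The unique solution of the absolute value equations. *Applied Mathematics Letters*, 76:195–200, 2018.
17. B. H. Zhang, I. Anagnostides, E. Tewolde, R. E. Berker, G. Farina, V. Conitzer, and T. Sandholm. Expected variational inequalities. In *Proceedings of ICML*, 2025.
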